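# A short proof of exactness for a penalty reformulation of variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** De André and Silva rewrote the KKT system of a variational inequality as an equation $W_c(x)=0$ in the primal variables. We give short, self-contained proofs of their two exactness theorems. The first assumes a continuous map, smooth convex constraints with a feasible point, and linear independence of the active constraint gradients everywhere. It says that, for large $c$, all zeros of $W_c$ in a given bounded set are KKT points. We derive it from two inequalities for the updated multiplier, which also give an explicit threshold for $c$. The second removes the boundedness requirement for nonlinear complementarity problems with a continuous map $F$, provided that $\langle F(x),x\rangle$ is bounded below outside a ball, or that $F$ is monotone and a solution exists. We prove it independently of the first, again with explicit thresholds.

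**Keywords** Exact penalty · Variational inequality · Multiplier estimate · Nonlinear complementarity

## 1 Introduction

Let $F:\mathbb{R}^n\to\mathbb{R}^n$ and $g:\mathbb{R}^n\to\mathbb{R}^m$, and consider the problem of finding

$$
x\in\mathcal F\stackrel{\text{def}}{=}\{y\mid g(y)\le 0\}\quad\text{such that}\quad \langle F(x),y-x\rangle\ge 0\ \text{ for all } y\in\mathcal F. \tag{VIP}
$$

An exact penalty replaces a constrained problem of this kind by one unconstrained problem that depends on a parameter $c>0$. The central question is whether a finite $c$ rules out spurious solutions.

In 1970, Fletcher built a smooth exact penalty for equality constrained optimization by making the multiplier a function of the primal point [7]. In 1979, Glad and Polak gave a least-squares multiplier estimate for inequality constraints [9], on which Di Pillo and Grippo based their penalties of 1985 and 1989 [4, 5].

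In 2010, de André and Silva used the same estimate to attach an equation $W_c(x)=0$ to (VIP) [3]. Their construction was later adapted to general nonlinear programs [1] and to second-order cone programs [8]. They proved two exactness theorems for a continuous $F$.

- [3, Theorem 3.5]. Suppose that the constraints are convex and twice differentiable, that $\mathcal F\neq\emptyset$, and that the active constraint gradients are linearly independent at every point. If $\{x^k\}$ is bounded, $c_k\to\infty$ and $W_{c_k}(x^k)=0$, then $x^k$ is a KKT point for all large $k$.
- [3, Theorem 4.1]. Suppose that (VIP) is a nonlinear complementarity problem, and that either $\langle F(x),x\rangle$ is bounded below outside a ball, or $F$ is monotone and a solution exists. Then, for large $c$, every zero of $W_c$ is a solution.

The proof of the first theorem in [3] has three stages. Limits of zeros are shown to minimize an infeasibility measure. Near each feasible point, slack variables are used to factor $Jg(x)W_c(x)$ through a matrix that becomes nonsingular as $c\to\infty$. A subsequence argument then joins the two facts. The proof of the second theorem invokes the first, and continues with estimates along an unbounded sequence. We know of no simpler proof of either statement.

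Here we prove both theorems at full strength, working with one point and one value of $c$ at a time. The first comes from the size of the updated multiplier $\mu$ at a spurious zero. Testing $\mu$ in the least-squares problem that defines the multiplier estimate shows that $\|\mu\|$ is at least of order $c$. Convexity of the constraints shows that it is at most of order $\sqrt c$. Hence $c$ is bounded. This argument treats feasible and infeasible points alike, and it needs no limits, slack variables or matrix perturbations. The second theorem follows from the formula for $W_c$ alone.

Several ingredients are not new. For equality constraints with a Jacobian of full row rank, pointwise thresholds and residual bounds for Fletcher's penalty are known [2, Proposition 4.22], [6, Sect. 3], [10, Sect. 2]. They are the model for our statements, although their rank hypothesis is not available here. The vector $\mu$ is the usual update of the method of multipliers, and pairing it with the gradient inequality is a standard step in the convex theory of that method, see [2, 11]. It also appears in the proof of [3, Lemma 3.7]. Finally, Lemma 4.1 and the first monotonicity estimate in Theorem 4.2 come from the proof of [3, Theorem 4.1]. Our contribution is the use of the two bounds on $\mu$ in place of the three stages above, and the direct conclusion in the complementarity case. All the facts that we need are proved below.

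Section 2 defines the penalty, Sect. 3 proves exactness on bounded sets, and Sect. 4 treats complementarity problems.

## 2 The penalty and its multipliers

We write $Jg(x)$ for the Jacobian of $g$ and $G(x)$ for the diagonal matrix with entries $g_i(x)$. A prime denotes transposition, $\|\cdot\|$ is the Euclidean norm, and maxima of vectors are taken componentwise. A constant $\zeta>0$ is fixed throughout.

**Assumption 2.1** *The map $F$ is continuous, each $g_i$ is convex and continuously differentiable, and $\mathcal F\ne\emptyset$. At every $x\in\mathbb{R}^n$, the gradients $\nabla g_i(x)$ with $g_i(x)=0$ are linearly independent.*

These are the standing hypotheses of [3], except that we do not ask for second derivatives. They are in force in this section and the next.

We call $(x,v)\in\mathbb{R}^{n+m}$ a *KKT pair*, and $x$ a *KKT point*, if

$$
F(x)+Jg(x)'v=0,\qquad g(x)\le0,\qquad v\ge0,\qquad v_ig_i(x)=0\ \text{ for all } i.
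$$

The estimate of Glad and Polak is

$$
\lambda(x)\stackrel{\text{def}}{=}-N(x)^{-1}Jg(x)F(x),\qquad\text{where}\quad N(x)\stackrel{\text{def}}{=}Jg(x)Jg(x)'+\zeta^2G(x)^2. \tag{1}
$$

Let $\sigma(x)$ be the smallest eigenvalue of $N(x)$. For $c>0$, the updated multiplier and the penalty are

$$
\mu_c(x)\stackrel{\text{def}}{=}\max\{0,\lambda(x)+cg(x)\},\qquad W_c(x)\stackrel{\text{def}}{=}F(x)+Jg(x)'\mu_c(x). \tag{2}
$$

Since $\mu_c(x)=\lambda(x)+c\max\{g(x),-\lambda(x)/c\}$, this is the map defined in [3, Eq. (6)].

When $x$ and $c$ are fixed we omit them and write $F,g,Jg,G,N,\sigma,\lambda,\mu,W$. For each $i$, either $\mu_i=0$ or $\mu_i-\lambda_i=cg_i$. Therefore

$$
\mu_i(\mu_i-\lambda_i)=c\,\mu_ig_i,\qquad i=1,\dots,m. \tag{3}
$$

The following facts are standard, see [3, 9].

**Proposition 2.2**

1. *$N(x)$ is positive definite for every $x$. Hence $\lambda(\cdot)$ is well defined and continuous, and $\sigma(\cdot)$ is positive and continuous.*
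2. *For every $x$ and every $v\in\mathbb{R}^m$,*
$$
\sigma\|v-\lambda\|^2\le\|F+Jg'v\|^2+\zeta^2\|Gv\|^2. \tag{4}
$$
3. *If $W=0$ and $\mu=\lambda$, then $(x,\lambda)$ is a KKT pair.*

*Proof* If $\langle v,Nv\rangle=\|Jg'v\|^2+\zeta^2\|Gv\|^2$ vanishes, then $v$ is supported on the active indices and $Jg'v=0$. Linear independence gives $v=0$, which proves item 1.

Let $q(v)$ be the right-hand side of (4). Using $Jg\,F=-N\lambda$ and completing the square,

$$
q(v)=\|F\|^2-2\langle v,N\lambda\rangle+\langle v,Nv\rangle=q(\lambda)+\langle v-\lambda,N(v-\lambda)\rangle.
$$

As $q(\lambda)\ge0$, item 2 follows.

In item 3, (2) gives $F+Jg'\lambda=0$, $\lambda\ge0$ and $cg\le\mu-\lambda=0$, while (3) gives $\lambda_ig_i=0$. □

Conversely, every KKT point is a zero of $W_c$ for all $c>0$. Indeed, if $(x,v)$ is a KKT pair, then (4) gives $v=\lambda$, the sign and complementarity conditions give $\mu=\lambda$, and so $W=0$.

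## 3 Exactness on bounded sets

Let $r(x)$ be the distance from $x$ to $\mathcal F$. We begin with the two inequalities for $\mu$.

**Lemma 3.1** *For every $x\in\mathbb{R}^n$ and $c>0$,*

$$
\sigma\|\mu-\lambda\|^2\le\|W\|^2+\frac{\zeta^2}{c^2}\|\mu\|^2\|\mu-\lambda\|^2, \tag{5}
$$

$$
\|\mu\|^2\le\|\mu\|\,\|\lambda\|+c\,r\,\|W-F\|. \tag{6}
$$

*Proof* By (3), $\|G\mu\|\le\|\mu\|\,\|\mu-\lambda\|/c$. Thus (5) is obtained by taking $v=\mu$ in (4).

Let $z$ be the feasible point nearest to $x$. By convexity, $g(x)+Jg(x)(z-x)\le g(z)\le0$. Summing (3) over $i$ and using $\mu\ge0$, we get

$$
\|\mu\|^2-\langle\mu,\lambda\rangle=c\langle\mu,g\rangle\le c\langle Jg'\mu,x-z\rangle=c\langle W-F,x-z\rangle.
$$

The Cauchy–Schwarz inequality now gives (6). □

The last assertion of the next theorem is [3, Theorem 3.5].

**Theorem 3.2** *Under Assumption 2.1, if $W_c(x)=0$ and*

$$
c>\theta(x)\stackrel{\text{def}}{=}\frac{\zeta\,\|F(x)\|\,\bigl(1+\zeta r(x)\bigr)}{\sigma(x)},
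$$

*then $(x,\lambda(x))$ is a KKT pair. In particular, if $\{x^k\}$ is bounded, $c_k\to\infty$ and $W_{c_k}(x^k)=0$, then $(x^k,\lambda(x^k))$ is a KKT pair for all large $k$.*

*Proof* Suppose that $W=0$ and that $(x,\lambda)$ is not a KKT pair. By Proposition 2.2, $\mu\ne\lambda$, so (5) gives $\|\mu\|\ge c\sqrt\sigma/\zeta>0$. Taking $v=0$ in (4) gives $\|\lambda\|\le\|F\|/\sqrt\sigma$. We divide (6) by $\|\mu\|$ and use these two bounds:

$$
\frac{c\sqrt\sigma}{\zeta}\le\|\mu\|\le\|\lambda\|+\frac{c\,r\|F\|}{\|\mu\|}\le\frac{(1+\zeta r)\|F\|}{\sqrt\sigma}.
$$

Hence $c\le\theta(x)$, which proves the first assertion. The second follows because $\theta$ is continuous on $\mathbb{R}^n$, and therefore bounded on bounded sets. □

Thus, on a bounded set $S$, the zeros of $W_c$ are exactly the KKT points as soon as $c>\sup_S\theta$. This also contains [3, Corollary 3.6].

The proof of the first exactness theorem is now complete. We add that Lemma 3.1 also covers approximate zeros, which matter when $c$ is updated during an iteration.

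**Proposition 3.3** *Under Assumption 2.1, for each bounded set $S\subset\mathbb{R}^n$ there are $\hat c,\kappa>0$ such that*

$$
\|\mu_c(x)-\lambda(x)\|\le\kappa\|W_c(x)\|\qquad\text{for all } x\in S,\ c\ge\hat c.
$$

*Proof* Choose $\sigma_0,L>0$ such that $\sigma\ge\sigma_0$ and $\|F\|,\|\lambda\|,r\le L$ on $S$. Put $\epsilon=\sqrt{\sigma_0/2}/\zeta$, $C=L+L(L+1)/\epsilon$ and $\hat c=2C/\epsilon$. Let $x\in S$ and $c\ge\hat c$.

If $\|\mu\|\le\epsilon c$, then (5) gives $\|\mu-\lambda\|\le\sqrt{2/\sigma_0}\,\|W\|$. Otherwise, dividing (6) by $\|\mu\|$ gives

$$
2C\le\epsilon c<\|\mu\|\le L+\frac{L(L+\|W\|)}{\epsilon}\le C(1+\|W\|).
$$

Then $\|W\|>1$, and $\|\mu-\lambda\|\le\|\mu\|+L\le(2C+L)\|W\|$. □

The updating rule in [3], which goes back to [9], uses the test function

$$
t(x,c)=-\|W_c(x)\|^2+c^{-2-\gamma}\|\mu_c(x)-\lambda(x)\|^2,\qquad\gamma>0.
$$

By Proposition 3.3, $t(x,c)\le0$ on $S$ whenever $c\ge\hat c$ and $c^{2+\gamma}\ge\kappa^2$. This recovers [3, Proposition 3.8], the fact that keeps $c$ finite along bounded sequences of iterates.

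## 4 Global exactness for nonlinear complementarity problems

Let $F$ be continuous and take $g(x)=-x$. Assumption 2.1 holds, and (VIP) becomes

$$
x\ge0,\qquad F(x)\ge0,\qquad\langle F(x),x\rangle=0. \tag{NCP}
$$

Here $Jg=-I$, so (1) gives $\lambda_i(x)=F_i(x)/(1+\zeta^2x_i^2)$. Then (2) reads

$$
W_c(x)_i=\min\left\{\frac{\zeta^2x_i^2}{1+\zeta^2x_i^2}F_i(x)+cx_i,\ F_i(x)\right\}. \tag{7}
$$

This formula is all that we use from the preceding sections.

**Lemma 4.1** *Let $c>0$ and $W_c(x)=0$. Then $F(x)\ge0$, and $x_iF_i(x)=0$ whenever $x_i\ge0$. If $x_i<0$, then*

$$
F_i(x)=c\left(|x_i|+\frac1{\zeta^2|x_i|}\right)\ge\frac{2c}{\zeta}. \tag{8}
$$

*Proof* Both entries of the minimum in (7) are nonnegative, and one of them is zero. In particular $F_i(x)\ge0$. If $x_i>0$, the first entry is positive, so $F_i(x)=0$. If $x_i<0$, the first entry can be nonnegative only if $F_i(x)>0$. It must then vanish, which is the equality in (8). The inequality is that of the arithmetic and geometric means. □

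We can now prove [3, Theorem 4.1], with explicit constants.

**Theorem 4.2** *Let $F$ be continuous, and suppose that one of the following holds.*

1. *There are $\rho,M>0$ such that $\langle F(x),x\rangle\ge-M$ for $\|x\|>\rho$. In this case let*
$$
\bar c=\zeta^2\max\Bigl\{M,\ \rho\max_{\|y\|\le\rho}\|F(y)\|\Bigr\}.
$$
2. *$F$ is monotone and* (NCP) *has a solution $\bar x$. In this case let*
$$
\bar c=\frac{\zeta}{2}\,\|F(\bar x)\|_\infty.
$$

*Then, for every $c>\bar c$, each zero of $W_c$ in $\mathbb{R}^n$ solves* (NCP).

*Proof* Let $c>\bar c$ and $W_c(x)=0$. By Lemma 4.1, it suffices to show that $\mathcal I=\{i\mid x_i<0\}$ is empty. Suppose that it is not.

In the first case, the choice of $\bar c$ ensures that $\langle F(y),y\rangle\ge-\bar c/\zeta^2$ for every $y\in\mathbb{R}^n$. However, Lemma 4.1 gives

$$
\langle F(x),x\rangle=-c\sum_{i\in\mathcal I}\left(x_i^2+\frac1{\zeta^2}\right)<-\frac{\bar c}{\zeta^2},
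$$

a contradiction.

In the second case, we have

$$
0\le\langle F(x)-F(\bar x),x-\bar x\rangle\le\langle F(x)-F(\bar x),x\rangle\le\sum_{i\in\mathcal I}|x_i|\bigl(F_i(\bar x)-F_i(x)\bigr).
$$

The second inequality uses $\langle F(x),\bar x\rangle\ge0=\langle F(\bar x),\bar x\rangle$. The third uses $x_iF_i(x)=0\le x_iF_i(\bar x)$ for $i\notin\mathcal I$. By (8), $F_i(x)\ge2c/\zeta>\|F(\bar x)\|_\infty$ for $i\in\mathcal I$. Every term of the last sum is therefore negative, a contradiction. □

Two examples show the limits of these results. First, the monotone threshold cannot be lowered in general. Take $n=1$ and $F\equiv b>0$, so that $\bar x=0$ and $\bar c=\zeta b/2$. By (7), the infeasible point $-1/\zeta$ is a zero of $W_{\bar c}$.

Second, solvability alone does not give global exactness, and the boundedness hypothesis in Theorem 3.2 cannot be dropped. For $F(x_1,x_2)=(0,x_1)$, the origin solves (NCP), but the infeasible point $(2c/\zeta,-1/\zeta)$ is a zero of $W_c$ for every $c>0$.
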